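# On the Sample Complexity of Proper Learning for Nonoverlapping Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonoverlapping neural network no node has more than one outgoing edge. Nonoverlapping threshold networks on $n$ inputs have Vapnik-Chervonenkis dimension $\Theta(n\log n)$, so at fixed confidence they can be learned with error $\varepsilon$ from $O((n/\varepsilon)\log n)$ examples. We show that for very small $\varepsilon$ this is impossible if the hypotheses must also be nonoverlapping threshold networks. The sample complexity is then $\Theta((n/\varepsilon)\log(n/\varepsilon))$ for real inputs and $\Theta((n/\varepsilon)\min\{n,\log(n/\varepsilon)\})$ for binary inputs. The latter is $\Theta(n^2/\varepsilon)$ when $\varepsilon$ is exponentially small.

For real inputs, the lower bound $\Omega((n/\varepsilon)\log(1/\varepsilon))$ holds even if the target is a disjunction of two threshold gates and the hypotheses are nonoverlapping networks of any size with any monotone activation functions. With a larger constant number of gates in the target, it holds as long as a fixed fraction of the inputs of the hypothesis have at most one path to the output. Finally, on-line learning of nonoverlapping threshold networks on binary inputs with hypotheses from the same class requires $2^{n-o(n)}$ mistakes.

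**Keywords:** Neural networks, read-once formulas, threshold gates, sigmoidal gates, proper PAC learning, on-line learning

## 1 Introduction

The number of examples needed for learning depends on the functions to be learned, but it may also depend on the form in which the result has to be presented. A learning algorithm is called proper if its hypotheses belong to the class of target functions. In this paper we determine the cost of this requirement for nonoverlapping threshold networks, that is, for trees of threshold gates in which every input occurs at most once.

Nonoverlapping networks were first studied in learning theory from an algorithmic point of view. (Angluin et al., 1993) learned read-once formulas in polynomial time from membership and equivalence queries, and proved that equivalence queries alone do not suffice. (Hancock et al., 1994) gave a polynomial-time algorithm for probably approximately correct (PAC) learning of nonoverlapping threshold networks from examples and membership queries. They also bounded the Vapnik-Chervonenkis (VC) dimension of this class by $O(n\log n)$, where $n$ is the number of inputs. (Schmitt, 1999) asked how many examples an algorithm needs if it uses nonoverlapping networks as hypotheses. He proved the matching bound $\Omega(n\log n)$ for the VC dimension, transferred it to sigmoidal gates, and showed that linear gates can be eliminated from such networks.

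The VC dimension does not settle Schmitt's question completely. At fixed confidence, learning a class of VC dimension $d$ with error $\varepsilon$ takes $\Theta(d/\varepsilon)$ examples (Ehrenfeucht et al., 1989; Hanneke, 2016), but the algorithm behind the upper bound is not proper. For proper algorithms the general upper bound is larger by a factor $\log(1/\varepsilon)$ (Blumer et al., 1989). (Bousquet et al., 2020) showed that this factor is necessary for some classes constructed for the purpose, and that it is unnecessary for a single threshold gate. They also gave a general lower bound in terms of the so-called hollow star number. That bound adds at most a term of order $(1/\varepsilon)\log(1/\varepsilon)$, with no factor depending on the dimension. To our knowledge, $\Omega((n/\varepsilon)\log n)$ has remained the best published lower bound for nonoverlapping threshold networks.

A better bound has to cope with the fact that the algorithm chooses the architecture. It may answer a shallow target with a deep tree that groups the inputs quite differently. Most of our work goes into constructing examples that defeat all architectures at once.

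After the definitions in Section 2, we adapt in Section 3 an argument of (Daniely and Shalev-Shwartz, 2014) and (Bousquet et al., 2020) that turns such examples into lower bounds. In Section 4 we prove the bound $\Omega((n/\varepsilon)\log(1/\varepsilon))$ for real inputs. It holds for targets with two hidden gates and for nonoverlapping hypotheses with arbitrary monotone activation functions. With a constant number of hidden gates in the target, it extends to hypotheses in which only a fixed fraction of the inputs is free of overlap. Section 5 treats binary inputs and threshold gates. In Section 6 we conclude that for threshold networks the sample complexity of proper learning is determined up to a constant factor. It exceeds that of unrestricted learning by an unbounded factor once $1/\varepsilon$ is superpolynomial in $n$. Section 7 applies the binary construction to on-line learning.

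## 2 Basic Definitions

A *neural network* is a directed acyclic graph with $n$ input nodes, a number of gates, and one output gate. A gate receiving the values $x_1,\ldots,x_d$ applies an activation function to $w_1x_1+\cdots+w_dx_d-t$, where the weights $w_i$ and the threshold $t$ are real numbers. A *threshold gate* outputs 1 if this quantity is nonnegative, and 0 otherwise. The network *accepts* an input, or has value 1 on it, if the output gate has value at least $1/2$. Otherwise it has value 0. The network is *nonoverlapping* if every node has at most one outgoing edge. An unused input can always be attached with weight 0.

We use the following classes of functions of $n$ inputs.

- $\mathcal T_n$ is computed by the nonoverlapping networks of threshold gates.
- $\mathcal D_n^r\subseteq\mathcal T_n$ consists of the disjunctions of $r$ threshold gates on disjoint sets of inputs.
- $\mathcal M_n\supseteq\mathcal T_n$ is computed by the nonoverlapping networks whose activation functions are monotone, that is, nondecreasing or nonincreasing. Every gate may have its own activation function, and the number of gates is not limited. This covers sigmoidal, linear and rectified linear gates.

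For a target class $\mathcal C$ and a hypothesis class $\mathcal H$, the *sample complexity* $m(\mathcal C,\mathcal H,\varepsilon,\delta)$ is the least $m$ for which some algorithm, possibly randomized, achieves the following. For every $f\in\mathcal C$ and every distribution on the inputs, given $m$ independent points labeled by $f$, it returns some $h\in\mathcal H$, and with probability at least $1-\delta$ the error $\Pr_x[h(x)\ne f(x)]$ is at most $\varepsilon$. Computing time is not restricted. We speak of *real* or *binary inputs* according to whether the domain is $\mathbb R^n$ or $\{0,1\}^n$. We write $[N]$ for $\{1,\ldots,N\}$.

We state the lower bounds for disjunctions, as in (Schmitt, 1999), but prove them for conjunctions. This makes no difference. Each construction uses finitely many points, and on a finite set the negation of a threshold gate is a threshold gate. All our hypothesis classes are closed under negation, since a gate can be appended to the output. Hence it suffices to reverse all labels.

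## 3 Lower Bounds from Obstacles

An *obstacle* for $(\mathcal C,\mathcal H)$ with parameters $(k,N,g,b,\beta)$ consists of $k$ lists of at most $b$ labeled points each, with repetitions allowed. Each list contains $N\ge2$ disjoint sublists of exactly $g$ entries, called its *gaps*, and at least one further entry. We require two properties.

- **(O1)** Every $h\in\mathcal H$ misclassifies an entry in each of at least $\beta k$ lists.
- **(O2)** For every $\tau\in[N]^k$ there is some $f_\tau\in\mathcal C$ that, for all $i$, correctly classifies all entries of list $i$ outside gap $\tau_i$.

A single list whose gaps are single points is essentially a hollow star in the sense of (Bousquet et al., 2020). The following lemma is a version for several lists of their lower bound argument, which goes back to (Daniely and Shalev-Shwartz, 2014).

**Lemma 1** *If $(\mathcal C,\mathcal H)$ has an obstacle with parameters $(k,N,g,b,\beta)$, then for $\varepsilon\le\beta/(2b)$ and $\delta<1/2$,*
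$$m(\mathcal C,\mathcal H,\varepsilon,\delta)>\frac{\beta k}{4g\varepsilon}\,\ln\frac{\beta(N-1)}{24}\ .$$

**Proof.** Consider an algorithm whose sample size $m$ is at most the right-hand side. Let $\pi=2\varepsilon/(\beta k)$. Then $kb\pi\le1$, and hence $g\pi\le1/2$.

Choose $\tau\in[N]^k$ uniformly at random and take $f_\tau$ as the target. For each $i$, give probability 0 to the entries in gap $\tau_i$ of list $i$, and probability $\pi$ to its other entries. Add the remaining probability to one fixed entry that lies in no gap. We may assume that the algorithm is told which entries were drawn.

A sequence of entries has the same probability under all $\tau$ whose gaps it misses, and probability 0 under all others. Let $1+Z_i$ be the number of gaps of list $i$ missed by the sample. Given the sample and the random choices of the algorithm, $\tau_i$ is therefore uniformly distributed over these $1+Z_i$ gaps.

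In each list on which the hypothesis errs, mark the first misclassified entry. Let $W$ be the number of lists $i$ whose marked entry lies in gap $\tau_i$. Then
$$\mathbf E\,W\le\sum_{i=1}^k\mathbf E\,\frac1{1+Z_i}\ .$$
For fixed $\tau$, the variable $Z_i$ is a sum of $N-1$ indicators and has mean
$$\mu=(N-1)(1-g\pi)^m\ge(N-1)e^{-2g\pi m}\ge 24/\beta\ .$$
Their covariances are nonpositive because $(1-2g\pi)^m\le(1-g\pi)^{2m}$. Thus $Z_i$ has variance at most $\mu$, and Chebyshev's inequality gives
$$\mathbf E\,\frac1{1+Z_i}\le\Pr[Z_i\le\mu/2]+\frac2\mu\le\frac6\mu\le\frac\beta4\ .$$

By Markov's inequality, $W<\beta k/2$ with probability at least $1/2$. In that event, by (O1) and (O2), more than $\beta k/2$ marked entries have probability at least $\pi$ and carry the label of the target. The error then exceeds $\varepsilon$. Hence for some $\tau$ the algorithm fails with probability at least $1/2$. $\square$

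## 4 Lower Bounds for Nonoverlapping Networks with Monotone Activation Functions

In this section the inputs are real. A single threshold gate can be properly learned from $O((n+\log(1/\delta))/\varepsilon)$ examples (Bousquet et al., 2020). We show that two gates already force an additional logarithmic factor, whichever network from $\mathcal M_n$ the algorithm returns.

**Theorem 2** *There are constants $c,\varepsilon_0>0$ such that for real inputs, $n\ge8$, $\varepsilon\le\varepsilon_0$ and $\delta<1/2$,*
$$m(\mathcal D_n^2,\mathcal M_n,\varepsilon,\delta)\ge c\,\frac n\varepsilon\log\frac1\varepsilon\ .$$

We need only one property of the hypotheses. Let $h$ be a $\{0,1\}$-valued function of a set $V$ of real inputs. We call $M\subseteq V$ a *cut* of $h$ if, whenever two accepted points exchange their coordinates in $M$, at least one of the two resulting points is accepted. The complement of a cut is again a cut.

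**Lemma 3** *Let $h$ be computed by a nonoverlapping network with monotone activation functions on the inputs $V$. Then there is a rooted binary tree with leaves $V$ such that the set of leaves below each node is a cut of $h$.*

**Proof.** Evaluate every weighted sum by adding two terms at a time. The computation becomes a tree of binary additions and monotone functions of one argument. Suppressing the latter gives the binary tree.

Consider a node with leaf set $M$ and value $z(x)$. The output depends on the inputs in $M$ only through $z(x)$. On the path to the output, this value is passed through monotone functions, and quantities not depending on the inputs in $M$ are added to it. So the output is monotone in $z$, in a direction that does not depend on the other inputs. Replacing $z$ by $-z$ if necessary, assume that it is nondecreasing.

Let $x,y$ be accepted, with $z(x)\ge z(y)$, say. Then the point that agrees with $x$ on $M$ and with $y$ elsewhere is accepted. $\square$

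Next we construct one list of the obstacle. Let $A$ and $B$ be disjoint sets of four inputs each. Let every input $i\in A\cup B$ carry a number $\lambda_i\in[s]$, such that these numbers are distinct within $A$ and within $B$. For $x\in\mathbb R^A$ or $x\in\mathbb R^B$, put $w_\theta(x)=\sum_i(\theta+\lambda_i)x_i$. For $\tau\in[N]$, define $F_\tau$ on $\mathbb R^A\times\mathbb R^B$ by
$$F_\tau(x,x')=1\iff w_\theta(x)\ge0\ \text{ and }\ w_\theta(x')\ge0,\qquad\text{where }\theta=\tau-1/2\ .$$

**Lemma 4** *There is a list of at most $1300N$ labeled points in $\mathbb R^A\times\mathbb R^B$, with $N$ gaps of $72$ entries each, such that each $F_\tau$ is correct outside gap $\tau$, and no nonoverlapping network with monotone activation functions is correct on the whole list.*

**Proof.** Let $e_i$ denote the unit vector of input $i$. The first part of the list contains the origin as a positive example. For all $i\ne j$ in $A$ and $i'\ne j'$ in $B$, it also contains the positive example $(se_j-e_i,\ se_{i'}-e_{j'})$ and the negative examples $(-e_i,\ se_{i'})$ and $(se_j,\ -e_{j'})$. Every $F_\tau$ is correct on these, since $w_\theta(-e_i)<0$ and
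$$w_\theta(se_j-e_i)=(s-1)\theta+s\lambda_j-\lambda_i\ge0\ ,$$
and likewise in $B$.

For the second part, let $M=\{i,j\}$ be a two-element subset of $A$ and put
$$\rho_M(t)=\frac{(\lambda_j+t)e_i-(\lambda_i+t)e_j}{\lambda_j-\lambda_i}\ .$$
Then $w_\theta(\rho_M(t))=\theta-t$. For $t=0,\ldots,N$ define
$$L_t=\rho_M(t),\qquad R_t=-\rho_{A\setminus M}(t),\qquad Q_t=\{0,\ L_t+R_t\}\ .$$
Define $L'_t,R'_t,Q'_t$ in the same way from a two-element set $M'\subseteq B$. For each of the 36 choices of $(M,M')$ we include

- as positive examples, the points of $Q_t\times Q'_u$ for $|t-u|\le1$;
- as negative examples, the points of $\{L_N\}\times Q'_N$, $\ Q_N\times\{L'_N\}$ and $\{R_0\}\times Q'_0$;
- as negative examples belonging to gap $t$, for $t\in[N]$, the points $(R_t,L'_{t-1})$ and $(L_{t-1},R'_t)$.

The list has at most $433+36(14N+10)\le1300N$ entries. For $\theta=\tau-1/2$, the function $w_\theta$ vanishes on $Q_t$. It is nonnegative at $L_t$ if and only if $t<\tau$, and at $R_t$ if and only if $t\ge\tau$. The same holds in $B$. Hence $F_\tau$ errs only in gap $\tau$.

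Now suppose that a network $h$ of the stated kind is correct on the whole list, and take its tree from Lemma 3. Say that a set *splits* $A$ if it contains some but not all elements of $A$, and similarly for $B$. No cut splits both $A$ and $B$. Indeed, if it contained $i,i'$ but not $j,j'$, then an exchange between the origin and $(se_j-e_i,\ se_{i'}-e_{j'})$ would produce two negative examples.

Take a lowest node whose leaves include all of $A$ or all of $B$, say all of $A$. The leaf sets of both its children split $A$. So they do not split $B$, and by the choice of the node they do not contain $B$. They are therefore disjoint from $B$. It follows that $A$ and its complement $B$ are cuts.

For $x,y\in\mathbb R^A$, write $x\preceq y$ if $h(x,x')\le h(y,x')$ for all $x'\in\mathbb R^B$. Any two points are comparable. Otherwise there would be $x',y'$ with $h(x,x')=h(y,y')=1$ and $h(y,x')=h(x,y')=0$, although $A$ is a cut. In the same way we obtain a total preorder on $\mathbb R^B$.

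A lowest node with at least two leaves in $A$ has exactly two leaves in $A$. Let $M$ consist of these, and choose $M'\subseteq B$ in the same way. From now on we use the examples for this pair $(M,M')$. The cut at the chosen node yields, for all $t$ and $x'$,
$$h(0,x')=h(L_t+R_t,x')=1\ \Longrightarrow\ h(L_t,x')=1\ \text{ or }\ h(R_t,x')=1\ .\tag{1}$$

Let $q_t$ be a least element of $Q_t$, and call $x\in\mathbb R^A$ *$t$-high* if $q_t\preceq x$. At least one of $L_t,R_t$ is $t$-high. Otherwise the larger of the two would lie strictly below $q_t$, and a point $x'$ witnessing this would violate (1). The corresponding definitions and conclusion apply in $B$. Moreover, if $x$ is $t$-high, $x'$ is $u$-high and $|t-u|\le1$, then
$$h(x,x')\ge h(q_t,x')\ge h(q_t,q'_u)=1\ .\tag{2}$$

Since $(L_N,q'_N)$ and $(q_N,L'_N)$ are negative, (2) shows that neither $L_N$ nor $L'_N$ is $N$-high. So $R_N$ and $R'_N$ are $N$-high. Assume that $R_t$ and $R'_t$ are $t$-high for some $t\ge1$. By (2) and the examples in gap $t$, neither $L_{t-1}$ nor $L'_{t-1}$ is $(t-1)$-high. So $R_{t-1}$ and $R'_{t-1}$ are $(t-1)$-high. By induction, $R_0$ is $0$-high. Then $h$ accepts the negative example $(R_0,q'_0)$, a contradiction. $\square$

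**Proof of Theorem 2.** Form $k=\lfloor n/8\rfloor$ disjoint blocks $A_i\cup B_i$ of eight inputs. For each block take the list of Lemma 4 with $s=4$, setting all other inputs to 0. Fixing inputs leaves a network nonoverlapping, so (O1) holds with $\beta=1$.

Given $\tau\in[N]^k$, let one threshold gate read all sets $A_i$ and another one all sets $B_i$. Both have threshold 0, and input $j$ of block $i$ has weight $\tau_i-1/2+\lambda_j$. On list $i$ the conjunction of these gates equals $F_{\tau_i}$, so (O2) holds.

With $N=\lfloor1/(2600\varepsilon)\rfloor$ and $b=1300N$, Lemma 1 gives the lower bound
$$\frac{k}{288\,\varepsilon}\ln\frac{N-1}{24}\ ,$$
which has the claimed order for small $\varepsilon$. $\square$

On a finite set of points, sigmoidal gates can take the place of threshold gates after shifting the thresholds and scaling the weights. Hence the bound also applies to proper learning of nonoverlapping sigmoidal networks.

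One might hope to escape the bound by allowing some overlap. This fails unless almost all inputs are involved. For $0<\gamma\le1$, let $\mathcal M_n^\gamma$ be computed by all feedforward networks with monotone activation functions in which at least $\gamma n$ inputs have at most one path to the output. The algorithm may choose which inputs these are.

**Theorem 5** *For each $\gamma\in(0,1]$ there are $c,\varepsilon_0>0$ and $n_0$ such that, with $s=\lceil12/\gamma\rceil$, for real inputs, $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\delta<1/2$,*
$$m(\mathcal D_n^s,\mathcal M_n^\gamma,\varepsilon,\delta)\ge c\,\frac n\varepsilon\log\frac1\varepsilon\ .$$

**Proof.** Let $n\ge3s^2/\gamma$. Form $k=\lfloor n/s^2\rfloor$ blocks of inputs, each arranged in $s$ rows and $s$ columns, and let $\lambda_j$ be the column of input $j$. A *frame* of a block consists of four inputs $A$ in one row and four inputs $B$ in another row. The list of a block is the concatenation of the lists of Lemma 4 for all its frames, with the inputs outside the frame set to 0. Its gap $t$ is the union of their gaps $t$. Thus $g$ depends only on $\gamma$, and we may take $b=CN$ with $C$ depending only on $\gamma$.

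The target is a conjunction of $s$ gates, each reading the corresponding row of all blocks, with weights and thresholds as before. A gate whose inputs are all 0 outputs 1. Hence (O2) holds.

Given a hypothesis, call an input *single* if it has at most one path to the output. Call a block *good* if it has a frame of single inputs. The paths from such a frame to the output form a tree. After the other inputs are set to 0, all other values entering this tree are constant. By Lemma 4, the hypothesis errs on the list of every good block.

A block that is not good has at most one row with four or more single inputs, and so has at most $4s$ single inputs. If fewer than $\gamma k/3$ blocks were good, the number of single inputs would be less than
$$\gamma ks^2/3+4sk+s^2\le\gamma n/3+4n/s+s^2\le\gamma n\ .$$
So (O1) holds with $\beta=\gamma/3$. Lemma 1 with $N=\lfloor\beta/(2C\varepsilon)\rfloor$ completes the proof. $\square$

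## 5 Lower Bounds for Nonoverlapping Threshold Networks with Binary Inputs

The preceding construction stores the index $t$ in real coordinates that are private to a block. Doing this with bits would take about $\log N$ inputs per block and cancel the logarithmic gain. We therefore let all lists share the bits that encode $t$. In this section the hypotheses are threshold networks.

**Theorem 6** *There are constants $c,\varepsilon_0>0$ and $n_0$ such that for binary inputs, $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\delta<1/2$,*
$$m(\mathcal D_n^2,\mathcal T_n,\varepsilon,\delta)\ge c\,\frac n\varepsilon\,\min\Big\{n,\ \log\frac1\varepsilon\Big\}\ .$$

We first show how examples can constrain the architecture of a hypothesis. We use a classical fact of threshold logic (see Muroga, 1971): if $P\subseteq\{0,1\}^d$ is linearly separable from its complement, then the sum of two points in $P$ never equals the sum of two points outside $P$.

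Let $A_1,\ldots,A_r$ be disjoint *groups* of at least three binary inputs each, and let $V$ be their union. A *test point* is an assignment to $V$ with at most three 1s in each group. It is labeled positive if and only if it has at least two 1s in each group.

**Lemma 7** *Suppose that a nonoverlapping threshold network classifies all test points correctly under some fixed assignment to the inputs outside $V$. Let $h$ be the function of $V$ that it computes under a second such assignment, and let $h(p)=1$. Let $P_j$ be the set of assignments to $A_j$ that $h$ accepts when the other groups are set as in $p$. Then:*

*(a) Each $P_j$ is linearly separable from its complement.*

*(b) If no $P_j$ is the whole cube, then $h$ accepts all of $P_1\times\cdots\times P_r$.*

**Proof.** The *scope* of a node is the set of inputs from $V$ in its subtree. The output depends on these inputs only through the one bit computed by the node. Hence the assignments to a scope induce at most two different functions of the other inputs. Using the first outside assignment, we exclude two kinds of scopes.

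Suppose that a scope contains distinct $i,i'\in A_j$ but not $l\in A_j$. Set the remaining inputs of $A_j$ to 0 and put two 1s in every other group. The assignments $00,10,11$ to $(x_i,x_{i'})$ induce the three functions $0,x_l,1$ of $x_l$. This is impossible.

Suppose that a scope contains exactly one input $i$ of $A_j$, and also an input $i'$ of another group $A_{j'}$. Choose $l\in A_j\setminus\{i\}$. Set one further input in each of $A_j$ and $A_{j'}$ to 1 and their remaining inputs to 0. Put two 1s in every other group. The assignments $00,01,11$ to $(x_i,x_{i'})$ again induce $0,x_l,1$, which is impossible.

Call a node *large* if its scope has at least two elements. We have shown that the scope of a large node is a union of groups. Let $v_j$ be the lowest node whose scope contains $A_j$. A predecessor of $v_j$ whose scope meets $A_j$ is not large. Under either outside assignment it computes a function of a single bit, which is affine. So the weighted sum at $v_j$ is affine in the inputs of $A_j$, and these influence the output only through $v_j$. This proves (a).

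The nodes $v_j$ are distinct. If $v_j=v_{j'}$ with $j\ne j'$, take the first outside assignment and put two 1s in every other group. By the same reasoning, the resulting function of $A_j\cup A_{j'}$ is linearly separable. But on three inputs from each of the two groups, the rest being 0, we have
$$(110,110)+(101,101)=(111,100)+(100,111)\ ,$$
with positive test points on the left and negative ones on the right.

For (b), use the second outside assignment and let $x\in P_1\times\cdots\times P_r$. We show by induction from below that every large node $v$ has the same value at $x$ as at $p$. If a predecessor of $v$ has as its scope a single input from $A_j$, then $v=v_j$. So if $v$ is none of the $v_j$, all its predecessors are large or constant, and the claim follows.

Let $v=v_j$, and let $y$ agree with $x$ on $A_j$ and with $p$ elsewhere. The large predecessors of $v$ do not depend on $A_j$. By induction, each of them has the same value at $x$, $p$ and $y$. The other predecessors depend only on $A_j$, because $v_1,\ldots,v_r$ are distinct. Hence $v$ has the same value at $x$ and $y$. Both $y$ and $p$ are accepted. If $v$ had different values at $y$ and $p$, then with the other groups set as in $p$, both values of $v$ would lead to acceptance. Then $P_j$ would be the whole cube, contrary to assumption. This completes the induction. The output node is large, so $h(x)=h(p)=1$. $\square$

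We now describe the gates of the targets. Let $\ell\ge4$ be even, and partition $[\ell]$ into sets $I$ and $J$ of sizes $\ell/2-1$ and $\ell/2+1$. Call $y\in\{0,1\}^\ell$ *balanced* if exactly half of its components are 1.

The difference of two distinct balanced vectors is nonzero, has components in $\{-1,0,1\}$, and has sum 0. It therefore cannot be constant on both $I$ and $J$. So it is not orthogonal to the space of vectors $\varphi\in\mathbb R^\ell$ with $\sum_{j\in I}\varphi_j=\sum_{j\in J}\varphi_j=0$. By avoiding finitely many proper subspaces, we find $\varphi$ in this space for which the numbers $\varphi\cdot y$, with $y$ balanced, are distinct. Enumerate the balanced vectors as $y^0,\ldots,y^N$ so that $\sigma_t=\varphi\cdot y^t$ increases with $t$. Here
$$N=\binom{\ell}{\ell/2}-1\ \ge\ \frac{2^\ell}{2\ell}\ .$$

An *address gate* is a threshold gate with threshold $(\ell/2+1)K$ and the following inputs:

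- $\ell$ *address inputs* with weights $K+\varphi_1,\ldots,K+\varphi_\ell$;
- some *pairs* $(u_i,u'_i)$ with weights $K+\theta_i$ and $K-\theta_i$, where $\theta_i=(\sigma_{\tau_i-1}+\sigma_{\tau_i})/2$ for a number $\tau_i\in[N]$ called the *state* of the pair;
- a *switch* with weight $(\ell-1)K/2$.

We take $K>2\sum_j|\varphi_j|+4\sum_i|\theta_i|$. If the switch is 1, the other inputs must contribute at least $3K/2$. So the gate accepts if and only if at least two of them are 1, whatever the states are.

We name the following assignments, in which the switch and all inputs not mentioned are 0.

| Assignment | Address inputs | $(u_i,u'_i)$ | Weighted sum minus threshold |
|---|---|---|---|
| $p$ | 1 exactly on $J$ | $(0,0)$ | $0$ |
| $q^i$ | 1 exactly on $I$ | $(1,1)$ | $0$ |
| $L^i_t$ | complement of $y^t$ | $(1,0)$ | $\theta_i-\sigma_t$ |
| $R^i_t$ | $y^t$ | $(0,1)$ | $\sigma_t-\theta_i$ |

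The gate always accepts $p$ and $q^i$, and
$$\text{it accepts }L^i_t\iff t<\tau_i\ ,\qquad\text{it accepts }R^i_t\iff t\ge\tau_i\ .\tag{3}$$
Since $L_t^i+R_t^i=p+q^i$, every linearly separable set $P$ satisfies
$$p,q^i\in P\ \Longrightarrow\ L^i_t\in P\ \text{ or }\ R^i_t\in P\ .\tag{4}$$

**Proof of Theorem 6.** Let $k=\lfloor n/8\rfloor$ and $\ell\le n/4-1$. The target $f_\tau$ is the conjunction of two address gates on disjoint inputs. Each has $k$ pairs, with pair $i$ in state $\tau_i$. This uses $2(\ell+2k+1)\le n$ inputs.

For list $i$, let the groups $A_1,A_2$ consist of the address inputs and pair $i$ of the respective gate. All other pairs and unused inputs are 0, and we omit the superscript $i$. The list contains all test points, with both switches set to 1. With both switches set to 0, it contains

- the positive examples $(p,p)$, $(q,p)$ and $(p,q)$;
- the negative examples $(L_N,p)$, $(p,L_N)$ and $(R_0,p)$;
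- as gap $t$, for $t\in[N]$, the negative examples $(R_t,L_{t-1})$ and $(L_{t-1},R_t)$.

By (3), the target errs only in gap $\tau_i$. This is (O2).

Suppose that a network in $\mathcal T_n$ is correct on the whole list. Apply Lemma 7 at the accepted point $(p,p)$. The sets $P_1,P_2$ are linearly separable, contain $p$ and $q$, and do not contain $L_N$. Hence all of $P_1\times P_2$ is accepted, and by (4) both sets contain $R_N$. If both contain $R_t$ with $t\ge1$, then gap $t$ shows that neither contains $L_{t-1}$. By (4), both then contain $R_{t-1}$. We arrive at $R_0\in P_1$, although $(R_0,p)$ is negative. So (O1) holds with $\beta=1$.

Each list has $O(\ell^6+N)$ entries, hence at most $b=C2^\ell$ for an absolute constant $C$. Choose the largest even $\ell$ with $\ell\le n/4-1$ and $C2^\ell\le1/(2\varepsilon)$. For large $n$ and small $\varepsilon$,
$$\ln\frac{N-1}{24}=\Omega(\ell)=\Omega(\min\{n,\log(1/\varepsilon)\})\ .$$
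Lemma 1 with $g=2$ gives the result. $\square$

The proof of Theorem 8 of (Schmitt, 1999) removes linear gates from a nonoverlapping network without changing its function. All our statements about $\mathcal T_n$ therefore hold also for nonoverlapping networks of threshold and linear gates.

## 6 Tight Bounds for Nonoverlapping Threshold Networks

Matching upper bounds follow by counting dichotomies, as in (Hancock et al., 1994) and (Schmitt, 1999). We include this standard argument for completeness.

**Proposition 8** *Let $n\ge2$. Any algorithm that returns a member of $\mathcal T_n$ consistent with the sample learns $\mathcal T_n$ from $O((n\log(n/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. For binary inputs, $O((n^2+\log(1/\delta))/\varepsilon)$ examples also suffice.*

**Proof.** A hidden gate whose only predecessor is a gate computes an affine function of one bit, and can be absorbed into its successor. After this simplification there are at most $2n$ gates and $3n$ edges. Hence there are $n^{O(n)}$ architectures, and the in-degrees $d_v$ of the gates satisfy $\sum_v(d_v+1)\le5n$.

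Once the values of its predecessors are fixed, a gate of in-degree $d$ induces at most $(m+1)^{d+1}$ dichotomies on $m$ points, by Sauer's Lemma. So $\mathcal T_n$ induces at most $\Pi(m)=n^{O(n)}(m+1)^{5n}$ dichotomies. For $m\ge8/\varepsilon$, the probability that some consistent hypothesis has error above $\varepsilon$ is at most $2\Pi(2m)2^{-\varepsilon m/2}$ (Blumer et al., 1989). This yields the first bound.

For binary inputs, a gate of in-degree $d$ computes one of at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ functions. Thus $|\mathcal T_n|\le2^{O(n^2)}$. The probability of failure is at most $|\mathcal T_n|(1-\varepsilon)^m$, which yields the second bound. $\square$

For $\varepsilon\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $d\ge2$ takes $\Omega((d+\log(1/\delta))/\varepsilon)$ examples (Ehrenfeucht et al., 1989). For $\mathcal T_n$ we have $d=\Omega(n\log n)$, even with binary inputs (Schmitt, 1999, Corollary 2). This matches Proposition 8 for $\varepsilon>\varepsilon_0$. For $\varepsilon\le\varepsilon_0$ we take the maximum of this bound and that of Theorem 2 or Theorem 6.

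**Corollary 9** *Let $n$ be sufficiently large, $\varepsilon\le1/8$ and $\delta\le1/100$. Up to absolute constant factors, $m(\mathcal T_n,\mathcal T_n,\varepsilon,\delta)$ equals*
$$\frac1\varepsilon\Big(n\log\frac n\varepsilon+\log\frac1\delta\Big)\qquad\text{for real inputs,}$$
$$\frac1\varepsilon\Big(n\min\Big\{n,\log\frac n\varepsilon\Big\}+\log\frac1\delta\Big)\qquad\text{for binary inputs.}$$

Thus, in the worst case, no rule for selecting a nonoverlapping threshold network saves more than a constant factor over returning an arbitrary consistent one.

Overlap does save more. (Aden-Ali et al., 2024) showed that if a consistent learner for a class of VC dimension $d$ is run on three independent samples of size $m$, the majority of its three hypotheses has expected error $O(d/m)$. For fixed $\delta$, Markov's inequality then shows that $\mathcal T_n$ can be learned from $O((n/\varepsilon)\log n)$ examples by threshold networks in which every input has at most three paths to the output. For binary inputs and $\varepsilon=2^{-\Omega(n)}$, this is better than any proper algorithm by a factor of order $n/\log n$.

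## 7 A Note on On-Line Learning

In on-line learning the algorithm repeatedly proposes a hypothesis. Unless it is correct, the algorithm is shown a point that it misclassifies, which counts as a mistake. For binary inputs and unrestricted hypotheses, the halving algorithm (Littlestone, 1988) learns $\mathcal T_n$ with at most $\log_2|\mathcal T_n|=O(n^2)$ mistakes. Any consistent algorithm makes at most $2^n$.

Lower bounds for proper algorithms are known for read-once formulas (Angluin et al., 1993) and for intersections of two halfplanes on a grid (Maass and Turán, 1994). Our adversary follows the usual strategy of giving counterexamples that eliminate few targets (Angluin, 1990). With address gates it shows that the exponent in the trivial bound $2^n$ is asymptotically tight.

**Theorem 10** *For binary inputs, every on-line algorithm with hypotheses from $\mathcal T_n$ can be forced to make $2^{\,n-O(\sqrt{n\log n})}$ mistakes, even if the target is a disjunction of threshold gates on disjoint sets of inputs.*

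**Proof.** We use address gates $G_0,G_1,\ldots,G_r$ on disjoint inputs. Gate $G_0$ has $r$ pairs. The other gates have one pair each, for which we omit the superscript. This takes $r(\ell+5)+\ell+1$ inputs, and any remaining inputs are set to 0.

For $t\in[N]^r$, write $|t|=t_1+\cdots+t_r$. Choose $s$ such that $E=\{\tau\in[N]^r:|\tau|=s\}$ has at least $N^{r-1}/r$ elements. For $\tau\in E$, let $f_\tau$ be the conjunction of all the gates, where the pair of $G_j$ and pair $j$ of $G_0$ are both in state $\tau_j$.

Each gate defines a group, consisting of its inputs other than the switch. We form one list of examples. It contains all test points, with the switches set to 1. In its other examples the switches are 0, and every gate not mentioned receives $p$. The positive ones are $(p,\ldots,p)$ and the points where one gate receives one of its assignments $q^i$. The negative ones are the following:

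1. One gate receives one of its assignments $L_N^i$ or $R_0^i$.
2. For $j\in[r]$ and $0\le t<N$, the gates $(G_j,G_0)$ receive $(R_t,L^j_t)$ or $(L_{t+1},R^j_t)$.
3. For $t\in[N]^r$ with $|t|=s$, the gates $G_1,\ldots,G_r$ receive $R_{t_1},\ldots,R_{t_r}$.
4. For $t\in[N]^r$ with $|t|=s+1$, they receive $L_{t_1-1},\ldots,L_{t_r-1}$.

By (3), $f_\tau$ rejects the points of types 1 and 2. It accepts a point of type 3 only if $t\ge\tau$ componentwise, that is, only if $t=\tau$. It accepts a point of type 4 only if $t\le\tau$ componentwise, which is impossible. So each entry of the list contradicts at most one of the targets.

Suppose that a network in $\mathcal T_n$ is correct on the whole list. By Lemma 7 at $(p,\ldots,p)$ and the examples of type 1, it accepts a product $P_0\times\cdots\times P_r$ of linearly separable sets. Each of them contains $p$ and the assignments $q^i$ of its gate. The examples of type 2 and (4) give, for $j\in[r]$ and $t<N$,
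$$R_t\in P_j\ \Rightarrow\ L_t^j\notin P_0\ \Rightarrow\ R_t^j\in P_0\ \Rightarrow\ L_{t+1}\notin P_j\ \Rightarrow\ R_{t+1}\in P_j\ .$$
By type 1 and (4), $R_0\notin P_j$ and $R_N\in P_j$. Hence there is $\kappa_j\in[N]$ such that $R_t\in P_j$ exactly for $t\ge\kappa_j$. By (4), $L_t\in P_j$ for all $t<\kappa_j$.

If $|\kappa|\le s$, some $t\in[N]^r$ with $t\ge\kappa$ has $|t|=s$, and a point of type 3 is accepted. Otherwise some $t\in[N]^r$ with $t\le\kappa$ has $|t|=s+1$, and a point of type 4 is accepted. Both cases are contradictions.

The adversary can therefore answer every hypothesis with an entry of the list. After $|E|-1$ answers, some $f_\tau$ is still consistent with all of them. Take $\ell=2\lceil\sqrt{n\log n}\,\rceil$ and $r=\lfloor(n-\ell-1)/(\ell+5)\rfloor$. Then
$$\log_2|E|\ \ge\ (r-1)(\ell-\log_2(2\ell))-\log_2r\ =\ n-O(\ell+r\log\ell)\ =\ n-O(\sqrt{n\log n})\ ,$$
as claimed. $\square$

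## 8 Conclusions

We have determined, up to constant factors, how many examples are needed to learn nonoverlapping threshold networks with hypotheses of the same kind, for real and for binary inputs. The VC dimension gives the right order as long as $1/\varepsilon$ is polynomial in $n$. Beyond that range, insisting on a nonoverlapping hypothesis costs examples, even though the target is known to be nonoverlapping. In on-line learning on binary inputs the same requirement raises the number of mistakes from $O(n^2)$ to $2^{n-o(n)}$.

Two questions remain open. For real inputs and fixed confidence, three paths from each input to the output allow the optimal sample size, whereas a single path from a fixed fraction of the inputs rules it out. We do not know what happens with two paths. Furthermore, our lower bounds for binary inputs use the fact that a threshold gate passes on only one bit. Whether they extend to sigmoidal hypotheses is not settled by these arguments.
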